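# BAYES ESTIMATORS FOR COUNTING PROCESSES: A SHARP BIAS BOUND FOR ALL PRIORS THAT DO NOT DEPEND ON THE EXPOSURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Aalen's multiplicative model with a known deterministic exposure, that is, a Poisson process on $[0,1]^d$ with intensity $nya$. The unknown function $a$ and the exposure $y$ are positive and range over Hölder balls of orders $\alpha$ and $\beta$. We study all priors for $a$ that do not depend on $y$, and measure risk by the integrated squared errors of $a$ and $\log a$. Some sequence of such priors has a posterior mean that attains both the minimax rate for $a$ and the root-$n$ rate for $\int a$ if and only if $\beta\ge d/2$. Other estimators attain both rates for every $\beta$. Among minimax-rate priors, the least worst-case bias for $\int a$ has exact order $n^{-(\alpha+\beta)/(2\alpha+d)}$. For counting processes on $[0,1]$ without smoothness, with bounded intensities and exposures of order $n$, a posterior is uniformly consistent exactly when its integrated likelihood agrees with Cox's partial likelihood on the exponential scale. Such a posterior asymptotically puts the whole intensity on the observed event times, as the beta process does.

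*Key words and phrases.* Multiplicative counting process, nonparametric Bayes estimator, semiparametric bias, undersmoothing, Lévy process.

## 1. Introduction

In the multiplicative intensity model of Aalen (1978), a counting process has compensator $\int_0^tY\,dA$, where the exposure $Y$ is observed and the cumulative intensity $A$ is unknown. Kim (1999), following Lo (1982) and Hjort (1990), showed that Lévy process priors for $A$ are conjugate in this model. One prior serves for every $Y$, so it can be chosen without regard to the pattern of censoring. Under right censoring, suitable Lévy priors estimate $A$ as well as the Nelson–Aalen estimator does [Kim and Lee (2004)].

These priors are discrete, and they give no estimate of the intensity $a=A'$. Smooth priors do [Lo and Weng (1989); Donnet, Rivoirard, Rousseau and Scricciolo (2017)]. In sufficiently regular survival models they handle both $a$ and $A$ [Castillo and van der Pas (2021)]. It is natural to ask for a prior that estimates $a$ optimally and retains the root-$n$ accuracy for $A$, whatever the exposure.

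We determine when such a prior exists. Let $N$ be a Poisson process on $[0,1]^d$ with intensity $nya$, and put $\theta=\int a$. For $d=1$ and $y\le1$, this is the superposition of the $n$ processes in Theorem 3.3 of Kim (1999) with $Y_i=y$, and $\theta=A(1)$. Larger $d$ allows marks or spatial coordinates. The functions $a$ and $y$ are bounded away from zero and have Hölder smoothness $\alpha,\beta>0$. The prior may depend on $n$ and on the smoothness classes, and may be designed for $\theta$, but it may not depend on $y$.

Suppose that the posterior mean estimates $a$ and $\log a$ with root mean integrated squared error at most $\varepsilon$. We show that its worst-case bias for $\theta$ is at least of order
$$(n\varepsilon^2)^{-(\alpha+\beta)/d},$$
and that this order is attained. This holds for $\varepsilon$ in a polynomial range starting at the minimax rate. Hence both optimal rates are attainable if and only if $\beta\ge d/2$, however smooth $a$ may be. On the line, the threshold is the regularity of a Brownian path. In three dimensions, even Lipschitz exposures fall below it.

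Further results describe what happens below the threshold.

- If $\beta<d/4$, credible intervals for $\theta$ from any minimax-rate prior have worst-case coverage tending to zero.
- If $\alpha+\max(\alpha,\beta)\le d/2$, uniform root-$n$ accuracy for $\theta$ excludes even uniform mean square consistency for $a$.
- With no smoothness, and $d=1$, uniform consistency forces the posterior onto the event times. In this sense the discreteness of Lévy priors is necessary.

The exposures used in the proofs oscillate. We make no claim of failure for the monotone exposures of ordinary right censoring.

Bias of semiparametric posteriors is known for particular families of priors [Castillo (2012); Castillo and Rousseau (2015)]. The usual remedies are undersmoothing, priors that depend on the design [Ray and van der Vaart (2020)] and corrections of the posterior [Yiu, Fong, Holmes and Rousseau (2025)]. Our bound shows that below the threshold some such step is needed for every prior.

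The closest earlier negative results that cover all priors work by other mechanisms. In Robins and Ritov (1997), the design is absent from the likelihood. Here the likelihood function determines $y$. Bickel and Ritov (2003) and Ritov, Bickel, Gamst and Kleijn (2014) show that no minimax estimator, Bayesian or not, is root-$n$ consistent for all bounded linear functionals. Ritov (2025) discusses a family of nonlinear functionals. Here there is one fixed linear functional, and non-Bayesian estimators attain both rates. For a single functional, Ritov et al. (2014) show that a prior attaining both rates can in principle be constructed. The obstruction found below arises because one prior has to serve for many exposures.

Section 2 gives a differential identity for the marginal likelihood. Section 3 contains the main results. Section 4 treats gamma and beta processes and extends the lower bound to missing data. Two technical proofs are in the Appendix.

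## 2. Marginal likelihood and exposure

Fix $\alpha,\beta,r>0$ and $C^\infty$ functions $a_0,y_0\ge2r$ on $[0,1]^d$. Let
$$\Theta=\{(a,y):\ \|a-a_0\|_\alpha\le r,\ \|y-y_0\|_\beta\le r\},$$
where the Hölder norm $\|\cdot\|_s$ includes the supremum norm. Positive constants $c,C$ depend only on $\Theta$ unless stated otherwise. The minimax rate for $a$ is
$$\varepsilon_n=n^{-\alpha/(2\alpha+d)}.$$

Until Theorem 3.5, a *prior* $\Pi$ is the law of a nonnegative, jointly measurable, integrable random function $g$. It may depend on $n$ and $\Theta$, but not on $y$. Set
$$Z(N,y)=\int\prod_{x\in N}g(x)\,e^{-n\int yg}\,\Pi(dg),\qquad \ell=\log Z .$$
Up to a known positive factor, $Z$ is the marginal density of $N$, so it is finite almost everywhere. Since $Z$ decreases in $y$, one null set serves for all $y$ bounded away from zero. We assume $Z>0$ almost everywhere, as otherwise the posterior is undefined with positive probability.

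Let $\hat a(x)$ be the posterior mean of $g(x)$, and let $\hat\theta=\int\hat a$. Then
$$\ell(N+\delta_x,y)-\ell(N,y)=\log\hat a(x),\qquad \frac{d}{dt}\ell(N,y+tf)\Big|_{t=0}=-n\int f\hat a .\tag{2.1}$$
The quantities to be compared are
$$e(\Pi)^2=\sup_\Theta \mathrm E\int\{(\hat a-a)^2+\log^2(\hat a/a)\},\qquad b(\Pi)=\sup_\Theta|\mathrm E\hat\theta-\theta| .$$
For priors on functions bounded below by a fixed positive constant, $e(\Pi)^2$ is equivalent to the maximal mean integrated squared error.

The Kullback–Leibler divergence of the true law of $N$ from its marginal law, divided by $n$, is
$$R(a,y)=\int y(a\log a-a)-n^{-1}\mathrm E\,\ell(N,y).$$
Write $K(u,v)=u\log(u/v)-u+v$.

**LEMMA 1.** *Suppose that $e(\Pi)<\infty$. Along a path $(a_t,y_t)$ in $\Theta$ that is continuously differentiable in the supremum norm, $R$ is finite and has the bounded derivative*
$$\frac{dR}{dt}=\int y\dot a\,\mathrm E\log(a/\hat a)+\int\dot y\,\mathrm EK(a,\hat a).\tag{2.2}$$

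The proof is in Appendix A.1, and it uses the risk bound only on the path. The second term is a form of the relation between relative entropy and estimation in Poisson channels [Guo, Shamai and Verdú (2008); Atar and Weissman (2012)].

Two kinds of paths matter. First keep $a$ fixed. Since $0\le K(u,v)\le(v-u)\log(v/u)$, a linear path gives
$$|R(a,y)-R(a,y')|\le\|y-y'\|_\infty\, e(\Pi)^2 .\tag{2.3}$$
Next keep $ay$ fixed and add a constant to $y$. On the path $u\mapsto(ay/(y+u),\,y+u)$, which we call a *shift*, the logarithms in (2.2) cancel and
$$\frac{dR}{du}=\mathrm E\hat\theta-\theta .\tag{2.4}$$
Thus the bias of a Bayes estimator is a derivative of a function whose other derivatives are controlled by the risk. Our main bound comes from integrating around a closed path.

We use the following perturbations. Divide $[0,1]^d$ into $k=m^d$ equal cubes $I_j$. Fix a nonzero smooth $\phi$ with $|\phi|\le1$ and support in $(0,1)^d$, and let $\phi_j$ be its copy on $I_j$, of the same height. For $\sigma\in[-1,1]^k$ put $\phi_\sigma=\sum_j\sigma_j\phi_j$. If $G(x,v)$ is smooth on $[0,1]^d\times[-1,1]$, the chain rule and interpolation give
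$$\|G(\cdot,\phi_\sigma)\|_s\le\|G(\cdot,0)\|_s+C_s\,m^s\|G-G(\cdot,0)\|_{C^{\lceil s\rceil}} .\tag{2.5}$$
The same holds with a pair $(\phi_\sigma,\phi_\tau)$ in place of $\phi_\sigma$.

## 3. Bias of Bayes estimators

Let $\gamma=\alpha+(\alpha-\beta)_+$. Since $\gamma<2\alpha$, the ratio of the two ends of the range (3.1) below grows as a positive power of $n$.

**THEOREM 3.1.** *There is $\kappa\in(0,1)$, depending only on $\Theta$, with the following property. If*
$$\varepsilon_n\le\varepsilon\le\kappa\, n^{-\gamma/(2\gamma+2d)},\tag{3.1}$$
*then every prior with $e(\Pi)\le\varepsilon$ satisfies*
$$b(\Pi)\ge\kappa\,(n\varepsilon^2)^{-(\alpha+\beta)/d}.$$

PROOF. We choose a small $\rho$, then a large $L\ge1$, and finally a small $\kappa$. Put $m=\lceil L(n\varepsilon^2)^{1/d}\rceil$ and
$$\eta=\rho m^{-\alpha},\qquad h=\rho m^{-\beta},\qquad \xi=\rho m^{-(\alpha-\beta)_+}.$$
Then $\xi h\le\eta$, and (3.1) gives
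$$\frac{n\eta^2}{k}\le1,\qquad \frac{n\varepsilon^2}{k}\le L^{-d},\qquad \frac{\varepsilon^2}{\xi\eta}\le\frac{(2L)^\gamma\kappa^2}{\rho^2}.\tag{3.2}$$
For $\sigma\in\{-1,1\}^k$ and $t\in[0,1]$ define
$$a_\sigma=a_0(1+\eta\phi_\sigma),\qquad y_\sigma=\frac{y_0+\xi h\phi_\sigma}{1-h\phi_\sigma},\qquad a_{\sigma,t}=a_\sigma\,\frac{y_0+t\xi h\phi_\sigma}{y_0+\xi}.$$
The shift of length $\xi$ starting at $(a_\sigma,y_0)$ ends at $(a_{\sigma,0},y_0+\xi)$. Since $y_\sigma+\xi=(y_0+\xi)/(1-h\phi_\sigma)$, the shift starting at $(a_\sigma,y_\sigma)$ ends at $(a_{\sigma,1},y_\sigma+\xi)$.

On either shift the intensity has the form $a_\sigma\{1-u/(y+u)\}$ with $0\le u\le\xi$. By (2.5), its distance from $a_0$ in $\|\cdot\|_\alpha$ is at most
$$C\{\xi+m^\alpha(\eta+\xi h)\}\le C\rho .$$
The distance of the exposure from $y_0$ in $\|\cdot\|_\beta$ is at most $C(\xi+m^\beta h)\le C\rho$. So both shifts lie in $\Theta$ when $\rho$ is small. The segments used below also lie in $\Theta$, which is a product of convex sets.

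Let $S(a,y)$ be the increment of $R$ along the shift of length $\xi$ starting at $(a,y)$. Applying (2.3) once with intensity $a_\sigma$ and once with intensity $a_{\sigma,1}$, we obtain
$$S(a_\sigma,y_\sigma)-S(a_\sigma,y_0)\ge R(a_{\sigma,1},y_0+\xi)-R(a_{\sigma,0},y_0+\xi)-Ch\varepsilon^2 .\tag{3.3}$$

We now bound the right side from below. Its exposure $y_0+\xi$ is free of $\sigma$, so $\hat a$ is the same statistic for all $\sigma$. Fix $t$ and let $\mathrm E_\sigma$ refer to $(a_{\sigma,t},y_0+\xi)$. By (2.2) and the risk bound,
$$\begin{aligned}\frac{d}{dt}R(a_{\sigma,t},y_0+\xi)&=\xi h\int a_\sigma\phi_\sigma\,\mathrm E_\sigma\log(a_{\sigma,t}/\hat a)\\&\ge\xi h\Big\{\int a_0\phi_\sigma\log a_{\sigma,t}-\sum_j\sigma_j\mathrm E_\sigma T_j-C\eta\varepsilon\Big\},\end{aligned}\tag{3.4}$$
where $T_j=\int a_0\phi_j\log\hat a$. Let Av denote the average over $\sigma$. Pairing the two signs in each cube gives
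$$\operatorname{Av}\int a_0\phi_\sigma\log a_{\sigma,t}\ge\frac12\sum_j\int a_0\phi_j\log\frac{1+\eta\phi_j}{1-\eta\phi_j}\ge c_0\eta,\tag{3.5}$$
with $c_0=(\min a_0)\int\phi^2$. We dropped the contribution of the factor $y_0+t\xi h\phi_\sigma$, which is nonnegative.

Suppose that $\sigma'$ differs from $\sigma$ only in coordinate $j$, and let $n\lambda'$ and $n\lambda$ be the corresponding intensities of $N$. By (3.2), the chi-square divergence between the two laws is
$$\exp\Big\{n\int(\lambda'-\lambda)^2/\lambda\Big\}-1\le Cn\eta^2/k .$$
The Cauchy–Schwarz inequality therefore gives
$$|\mathrm E_{\sigma'}T_j-\mathrm E_\sigma T_j|\le C\eta\,(n/k)^{1/2}(\operatorname{Var}_\sigma T_j)^{1/2}.$$
Also $\operatorname{Var}_\sigma T_j\le Ck^{-1}\mathrm E_\sigma\int_{I_j}\log^2(\hat a/a_{\sigma,t})$, so that $\sum_j(\operatorname{Var}_\sigma T_j)^{1/2}\le C\varepsilon$. Hence
$$\Big|\operatorname{Av}\sum_j\sigma_j\mathrm E_\sigma T_j\Big|\le C\eta\,(n\varepsilon^2/k)^{1/2}\le C\eta L^{-d/2}.\tag{3.6}$$

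Integrate (3.4) over $t$, and use (3.3), (3.5) and (3.6). This yields
$$\operatorname{Av}\{S(a_\sigma,y_\sigma)-S(a_\sigma,y_0)\}\ge\xi\eta h\Big\{c_0-CL^{-d/2}-C\varepsilon-\frac{C\varepsilon^2}{\xi\eta}\Big\}.$$
By (3.2) and $\varepsilon\le\kappa$, the factor in braces is at least $c_0/2$ when $L$ is large and $\kappa$ is small. Thus one of the shifts satisfies
$$|S|\ge\xi b_0,\qquad b_0=c_0\eta h/4 .\tag{3.7}$$
By (2.4), $b(\Pi)\ge b_0$. Since $m\le2L(n\varepsilon^2)^{1/d}$, decreasing $\kappa$ completes the proof. □

The change-of-expectation step (3.6) is of the kind used by Derumigny and Schmidt-Hieber (2023). Perturbing two functions with the same signs is a device of Robins, Tchetgen Tchetgen, Li and van der Vaart (2009).

The next theorem shows that the bound is sharp. Its proof is in Appendix A.2.

**THEOREM 3.2.** *If $\varepsilon_n\le\varepsilon\le n^{-\gamma/(2\gamma+2d)}$, there is a prior with*
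$$e(\Pi)\le C\varepsilon,\qquad b(\Pi)\le C(n\varepsilon^2)^{-(\alpha+\beta)/d},\qquad \sup_\Theta\operatorname{Var}\hat\theta\le C/n .$$

The failure also occurs at fixed parameter values. Let $\mathbb B$ be the closure of the smooth pairs in $C^\alpha\times C^\beta$, and let $\mathbb B_+$ be its open subset of strictly positive pairs.

**COROLLARY 3.1.** (i) *There are priors $\Pi_n$ with $e(\Pi_n)=O(\varepsilon_n)$ and $\sup_\Theta\mathrm E|\hat\theta-\theta|=O(n^{-1/2})$ if and only if $\beta\ge d/2$. If $\beta<d/2$, the second property forces $e(\Pi_n)\ge n^\delta\varepsilon_n$ for large $n$, where $\delta=\delta(\alpha,\beta,d)>0$.*

(ii) *Let $\beta<d/2$ and fix any sequence of priors. The set of $(a,y)\in\mathbb B_+$ at which both*
$$\mathrm E\int\{(\hat a-a)^2+\log^2(\hat a/a)\}=O(\varepsilon_n^2)\quad\text{and}\quad \mathrm E|\hat\theta-\theta|=O(n^{-1/2})$$
*hold is meagre.*

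PROOF. Note that $(\alpha+\beta)/(2\alpha+d)\ge1/2$ exactly when $\beta\ge d/2$. Part (i) follows from Theorem 3.2 with $\varepsilon=\varepsilon_n$ and Theorem 3.1 with $\varepsilon=n^\delta\varepsilon_n$ for small $\delta$.

For (ii), let $F_M$ be the set where both bounds hold with constant $M$ for all $n\ge M$. The density of $N$ and the posterior means are almost everywhere continuous functions of $(a,y)$. By Fatou's lemma, $F_M$ is closed in $\mathbb B_+$. If it had an interior point, it would contain all smooth pairs in some ball $\Theta$ with a smooth centre. The proof of Theorem 3.1 uses only smooth pairs, so this is impossible. □

REMARK. The obstruction is specific to Bayes estimators. Let $\tilde\theta$ be the Nelson–Aalen estimator $n^{-1}\int dN/y$, truncated to the range of $\theta$ on $\Theta$. Its mean square error is $O(1/n)$. Take $\hat a$ from Appendix A.2 with $\varepsilon=\varepsilon_n$; it is bounded away from zero and infinity. Then $\hat a\tilde\theta/\hat\theta$ has risk $O(\varepsilon_n^2)$ and integrates to $\tilde\theta$, for every $\beta$.

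For rougher exposures, the whole posterior is displaced.

**THEOREM 3.3.** *Let $\beta<d/4$ and $e(\Pi_n)=O(\varepsilon_n)$. There are pairs $(a_n,y_n)\in\Theta$, signs $s_n\in\{-1,1\}$ and a constant $c'>0$ such that, in probability under $(a_n,y_n)$,*
$$\Pi_n\Big(s_n\Big(\int g-\int a_n\Big)>c'n^{-(\alpha+\beta)/(2\alpha+d)}\ \Big|\ N\Big)\to1 .$$
*In particular, equal-tailed credible intervals for $\theta$ of any fixed level have coverage tending to zero along this sequence.*

PROOF. Use the proof of Theorem 3.1 with $\varepsilon$ a large fixed multiple of $\varepsilon_n$. Then $b_0\asymp n^{-(\alpha+\beta)/(2\alpha+d)}$ and $b_0/\xi\to0$. Index the shift in (3.7) by $u\in[0,\xi]$, and write $R_u,\ell_u,\theta_u,\hat a_u$. The law of $N$ does not depend on $u$, and $|\theta_u-\theta_v|\le C|u-v|$.

Divide $[0,\xi]$ into equal intervals of length $w\asymp b_0$, short enough that $\theta_u$ varies by at most $b_0/4$ on each. On one of them, $|R_{u+w}-R_u|\ge wb_0$. Put $X=(\ell_u-\ell_{u+w})/(nw)$. By the definition of $R$,
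$$\frac{R_{u+w}-R_u}{w}=\mathrm EX-\frac1w\int_u^{u+w}\theta_v\,dv .$$
The Poincaré inequality (A.1) and (2.1) give
$$\operatorname{Var}X\le\frac{C}{nw^2}\,\mathrm E\int\log^2(\hat a_u/\hat a_{u+w})\le\frac{C(\varepsilon^2+w^2)}{nw^2}=o(b_0^2),$$
where the last step uses $\beta<d/4$. So, according to the sign of $R_{u+w}-R_u$, one of the events $X\ge\theta_u+b_0/2$ and $X\le\theta_{u+w}-b_0/2$ has probability tending to one.

Now $e^{-nwX}$ is the mean of $\exp(-nw\int g)$ under the posterior at $u$. In the first case, Markov's inequality shows that this posterior gives the set $\{\int g\le\theta_u+b_0/4\}$ mass at most $e^{-nwb_0/4}$, which tends to zero. Likewise $e^{nwX}$ is the mean of $\exp(nw\int g)$ under the posterior at $u+w$. In the second case, that posterior gives $\{\int g\ge\theta_{u+w}-b_0/4\}$ mass at most $e^{-nwb_0/4}$. □

We next remove the restriction (3.1). The following bound involves only the variance of $\hat a$. It has the same exponent as before when $\alpha\le\beta$.

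**THEOREM 3.4.** *Let $V=\sup_\Theta\int\operatorname{Var}\hat a(x)\,dx$. For every prior and every $n$,*
$$b(\Pi)\ge c\,(1+nV)^{-\{\alpha+\max(\alpha,\beta)\}/d}.$$
*Consequently, if $\alpha+\max(\alpha,\beta)\le d/2$ and $b(\Pi_n)=O(n^{-1/2})$, the maximal mean integrated squared error of $\hat a$ is bounded away from zero for large $n$.*

PROOF. By passing to a smaller class we may assume $\alpha\le\beta$. We may also assume that $V$ and $b(\Pi)$ are finite. Put $m=\lceil L(1+nV)^{1/d}\rceil$, $\eta=\rho m^{-\alpha}$ and $h=\rho m^{-\beta}$. For $\sigma,\tau\in[-1,1]^k$ and $u\in[0,\rho]$, let
$$\lambda_\sigma=a_0y_0(1+\eta\phi_\sigma),\qquad y_{\tau,u}=y_0+u+h\phi_\tau .$$
Since $h\le\eta$, (2.5) shows that $(\lambda_\sigma/y_{\tau,u},\,y_{\tau,u})\in\Theta$ for small $\rho$. The law of $N$ depends only on $\sigma$. Define
$$\Phi_u(\sigma,\tau)=n^{-1}\mathrm E_\sigma\{\ell(N,y_0)-\ell(N,y_{\tau,u})\},\qquad \Psi_u(\sigma,\tau)=\int\lambda_\sigma\log y_{\tau,u}.$$
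By (2.1) and Fubini's theorem, $\Phi_u$ is bounded and
$$|(\Phi_\rho-\Psi_\rho)-(\Phi_0-\Psi_0)|\le\rho\, b(\Pi).\tag{3.8}$$

Let $\mu_t$ be the probability measure with density $\prod_j\{(1+t\sigma_j\tau_j)/4\}$, and put $\mathcal LF=\int F\,d(\mu_{1/2}-\mu_0)$. Differentiating in $t$, and integrating by parts in $\tau_j$ and then in $\sigma_j$, gives
$$\mathcal LF=\int_0^{1/2}\sum_j\int w_{t,j}\,\partial_{\sigma_j}\partial_{\tau_j}F\,d\mu_t\,dt,\qquad w_{t,j}=\frac{(1-\sigma_j^2)(1-\tau_j^2)}{4(1+t\sigma_j\tau_j)} .$$
Here $0\le w_{t,j}\le1/2$ and $\int w_{t,j}\,d\mu_t=1/9$. Since $\partial_{\sigma_j}\partial_{\tau_j}\Psi_u=\eta h\int a_0y_0\phi_j^2/y_{\tau,u}$, we have
$$\mathcal L(\Psi_0-\Psi_\rho)\ge c\rho\eta h .$$

On the other hand, $\Phi_u$ is absolutely continuous in $\tau_j$ with derivative $h\mathrm E_\sigma U_j$, where $U_j=\int\phi_j\hat a$. Poisson likelihood ratios are differentiable in $L^2$, so $\mathrm E_\sigma U_j$ is differentiable in $\sigma_j$. The Cramér–Rao inequality gives
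$$|\partial_{\sigma_j}\mathrm E_\sigma U_j|\le C\eta(n/k)^{1/2}(\operatorname{Var}_\sigma U_j)^{1/2}.$$
At each $(\sigma,\tau,u)$ we have $\sum_j(\operatorname{Var}_\sigma U_j)^{1/2}\le V^{1/2}$. Thus the derivatives are bounded, the formula for $\mathcal L$ applies, and $|\mathcal L\Phi_u|\le C\eta hL^{-d/2}$. With (3.8),
$$2\rho\, b(\Pi)\ge\eta h\,(c\rho-CL^{-d/2}).$$
Taking $L$ large proves the bound, and the last assertion follows from it. □

Finally we drop smoothness and admit all priors on cumulative intensities. Let $d=1$, and consider processes observed through known windows, as in Example 4 of Kim (1999). Let $Y(t)\ge2$ be the number under observation. If $A$ jumps at $t$, each of them jumps there with probability $\Delta A(t)$. Put
$$B(t)=A^c(t)-\sum_{s\le t}\log\{1-\Delta A(s)\},$$
where $A^c$ is the continuous part of $A$. Thus $e^{-B(1)}$ is the probability of no event in one fully observed process. We also regard $A$ and $B$ as measures on $(0,1]$. Then $A\le B$, with equality for continuous $A$.

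The true $A$ has a density $a$, so the set $\mathbf s$ of event times is Poisson with intensity $Ya$ and has no ties. The likelihood is that of one fully observed process with event times $\mathbf s$, multiplied by $\exp\{-\int(Y-1)\,dB\}$. Fix any version $Q_{\mathbf s}$ of the posterior for one such process, with $Q_{\mathbf s}(B(1)<\infty)>0$. It may depend on $n$. The posterior under exposure $Y$ is then
$$Z(Y)^{-1}\exp\Big\{-\int(Y-1)\,dB\Big\}\,Q_{\mathbf s}(dA),\tag{3.9}$$
where $Z(Y)$ is the integrated likelihood, up to a factor free of $Y$.

Call a sequence of exposures $Y_n$ *regular* if they are integer-valued left-continuous step functions with $Y_n/n$ and $n/Y_n$ uniformly bounded. Call $(a_n,Y_n)$ regular if, in addition, the $a_n$ are nonnegative, measurable and uniformly bounded.

**THEOREM 3.5.** *For posteriors of the form (3.9), the following statements are equivalent. Each is required for every regular sequence $(a_n,Y_n)$ generating the data, and limits are in probability.*

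(a) *The posterior median of $B(1)$ is $\int a_n+o_P(1)$.*

(b) *For every regular sequence $Y_n'$,*
$$\frac{Z(Y_n')}{Z(Y_n)}=e^{o_P(n)}\prod_{s\in\mathbf s}\frac{Y_n(s)}{Y'_n(s)} .$$

(c) *For all finite unions $D_n$ of intervals $(u,v]$ and all $\delta>0$, the posterior probability of $|B(D_n)-\int_{D_n}a_n|>\delta$ tends to zero.*

*If they hold, then for every $\delta>0$ the posterior probability of $A((0,1]\setminus\mathbf s)>\delta$ tends to zero. In particular, they fail for every sequence of posteriors carried by continuous $A$.*

PROOF. We omit the index $n$. Constants may depend on the bounds of the given sequences.

*(a) implies (b).* Put $\lambda=aY$. For every regular $W$, the pair $(\lambda/W,W)$ is regular and gives $\mathbf s$ the same law. So the posterior median $M(W)$ of $B(1)$ under exposure $W$ is $\int\lambda/W+o_P(1)$. From (3.9), for integers $j\ge0$,
$$\frac{Z(W')}{Z(W)}\ge\tfrac12e^{-\|W'-W\|_\infty M(W)},\qquad \frac{Z(W)}{Z(W+j)}\ge\tfrac12e^{jM(W+j)} .\tag{3.10}$$

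Fix $t\in(0,1)$, and put $j=\lfloor tn\rfloor$, $L=\lceil t^{-2}\rceil$ and $G(W)=\log Z(W)+\int\lambda\log W$. Up to $o_P(n)$, both $\log\{Z(W)/Z(W+j)\}$ and $\int\lambda\log(1+j/W)$ lie between $j\int\lambda/(W+j)$ and $j\int\lambda/W$. The gaps between these bounds telescope over $L$ steps, so
$$|G(W+Lj)-G(W)|\le Ctn+o_P(n)\qquad\text{for }W=Y,\,Y'.$$
The first inequality of (3.10), used in both directions, also gives
$$|G(Y+Lj)-G(Y'+Lj)|\le\frac{2\|Y-Y'\|_\infty\int\lambda}{Lj}+o_P(n)\le Ctn+o_P(n).$$
Since $t$ is arbitrary, $G(Y)-G(Y')=o_P(n)$. This is (b), because
$$\sum_{s\in\mathbf s}\log(Y/Y')(s)=\int\lambda\log(Y/Y')+O_P(n^{1/2}).$$

*(b) implies (c).* Take $Y'=Y\mp j1_D$ with $j=\lfloor tn\rfloor$ and $t$ small. By (b), the logarithm of the posterior mean of $e^{\pm jB(D)}$ is $\pm j\int_Da+O(t^2n)+o_P(n)$. Markov's inequality bounds the probability in (c) by $2\exp\{-j\delta+Ct^2n+o_P(n)\}$, which tends to zero for small $t$. Clearly (c) implies (a).

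*The last assertion.* Divide $(0,1]$ into $k\ge n^3$ equal dyadic cells. We compare two joint laws of $\mathbf s$ and a union $D$ of selected cells.

- Under $P'$, cells are selected independently with probability $1/2$, and $\mathbf s$ is then Poisson with intensity $2\lambda1_D$.
- Under $P$, $\mathbf s$ is Poisson with intensity $\lambda$. All occupied cells are selected, and empty cells are selected independently with probability $1/2$.

Both laws are products over cells. For a cell with $\int\lambda=\mu\le Cn/k$, the outcomes with at most one event contribute
$$\tfrac12e^{-\mu/2}+\tfrac12e^{-3\mu/2}+\mu e^{-3\mu/2}=1-O(\mu^2)$$
to the Hellinger affinity. So $P$ and $P'$ are within $O(n/\sqrt k)=o(1)$ in total variation.

Since (c) holds along all sequences, it holds uniformly in $D$ for the pairs $(2a1_D,Y)$. Hence the posterior probability of $B(D^c)>\delta/2$ has mean $o(1)$ under $P'$, and so under $P$, uniformly in $k$.

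Let $H_k$ be the union of the empty cells. Under $P$, given $\mathbf s$ and a posterior draw $B$, symmetry gives $B(D^c)\ge B(H_k)/2$ with probability at least $1/2$. So the posterior probability of $B(H_k)>\delta$ has mean $o(1)$, uniformly in $k$. Let $k\to\infty$ with $n$ fixed. Then $H_k$ increases to $(0,1]\setminus\mathbf s$, and $A\le B$ gives the assertion. For posteriors carried by continuous $A$, it contradicts (c) with $a\equiv1$. □

REMARK. If the exposure depends on a regression parameter, $\prod_{s\in\mathbf s}Y(s)$ is the denominator of Cox's partial likelihood. Kalbfleisch (1978) obtained the partial likelihood as a limit under gamma process priors. Statement (b) shows that, on the exponential scale, every prior that is consistent in the sense of (a) must produce it.

## 4. Examples

**EXAMPLE 1.** *Binned gamma process.* Let $g$ be constant on each $I_j$, with independent gamma values of shape and rate $1/k$. With bars denoting averages over $I_j$,
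$$\hat a=\frac{kN(I_j)+1}{n\bar y+1},\qquad \mathrm E\hat a=\frac{\overline{ya}}{\bar y}+O(1/n)\qquad\text{on }I_j .$$
If $\alpha\le\beta\le1$, then $\overline{ya}-\bar y\,\bar a=O(m^{-\alpha-\beta})$. Therefore
$$b(\Pi)\le C(m^{-\alpha-\beta}+1/n),\qquad V\le Cm^d/n,\qquad \operatorname{Var}\hat\theta\le C/n .$$
So Theorem 3.4 is sharp for these $\alpha,\beta$, down to bias of order $1/n$. When $\alpha+\beta<d/2$, the root-$n$ rate requires many more bins than events.

**EXAMPLE 2.** *Beta process.* Let $A$ have compensator $x^{-1}\,dx\,dt$ on $[0,1]^2$. By Theorem 3.2 of Kim (1999), $Q_{\mathbf s}$ has independent uniform jumps at the points of $\mathbf s$, and compensator $(1-x)x^{-1}\,dx\,dt$ elsewhere. Hence
$$Z(Y)=\prod_{s\in\mathbf s}\frac1{Y(s)}\ \exp\Big\{-\int_0^1\sum_{l=2}^{Y(t)}\frac1l\,dt\Big\}.$$
Condition (b) of Theorem 3.5 holds with $O(1)$ in place of $o_P(n)$. So the conditions of that theorem are met by a single Lévy prior.

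**EXAMPLE 3.** *Responses missing at random.* In the model of Robins and Ritov (1997), one observes $n$ independent copies of $(X,J,JW)$. Here $X$ is uniform on $[0,1]^d$. Given $X$, the variables $J$ and $W$ are independent and binary, with means $y(X)$ and $a(X)$. The target is $\theta=\mathrm EW=\int a$.

Take $\Theta$ as before, with also $a_0,y_0\le1-2r$. Let $\Pi$ be any prior on $(0,1)$-valued functions that does not depend on the propensity score $y$. Write $\psi=\operatorname{logit}a$ and $\hat\psi=\operatorname{logit}\hat a$, and now put $e(\Pi)^2=\sup_\Theta\mathrm E\int(\hat\psi-\psi)^2$.

**THEOREM 4.1.** *In this model there is $\kappa>0$ such that (3.1) and $e(\Pi)\le\varepsilon$ imply*
$$b(\Pi)+C\varepsilon^2\ge\kappa(n\varepsilon^2)^{-(\alpha+\beta)/d}.$$
*In particular, if $\beta<\min(\alpha,d/2)$, no sequence of such priors has both $e(\Pi_n)=O(\varepsilon_n)$ and $b(\Pi_n)=O(n^{-1/2})$.*

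PROOF. Let $(n+1)R$ be the Kullback–Leibler divergence of the true law of $n+1$ observations from their marginal law. It is finite by the chain rule. Indeed, the logarithms of the predictive probabilities are integrable at sample size $n$. They are also integrable at smaller sizes, since with positive probability the remaining responses are all missing.

Let $p$ be the density of one observation, and let $\hat p$ be the same density with $\hat a$ in place of $a$. These are bounded, and $p$ is bounded away from zero. Differentiating the divergence, and using exchangeability and $\int\dot p=0$, gives $\dot R=\mathrm E\int\dot p\log(p/\hat p)$. That is,
$$\dot R=\int y\dot a\,\mathrm E(\psi-\hat\psi)+\int\dot y\,\mathrm E\{K(a,\hat a)+K(1-a,1-\hat a)\}.$$
The expression in braces lies between $0$ and $(\hat\psi-\psi)^2/8$, so (2.3) holds.

Replace the shift by the path $u\mapsto\psi+u/y$ with $y$ fixed. On it $y\dot a=a(1-a)$. Since
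$$a(1-a)(\psi-\hat\psi)=a-\hat a+O((\hat\psi-\psi)^2),$$
we have $|\dot R|\le b(\Pi)+C\varepsilon^2$ on this path.

Take $m,\eta,h,\xi$ as in Theorem 3.1, and put
$$\psi_\sigma=\operatorname{logit}a_0+\eta\phi_\sigma,\qquad 1/y_\sigma=1/y_0+h\phi_\sigma .$$
By (2.5), the paths of length $\xi$ starting at $(\psi_\sigma,y_0)$ and $(\psi_\sigma,y_\sigma)$ lie in $\Theta$. Their final logits are the ends of the segment
$$\psi_{\sigma,t}=\operatorname{logit}a_0+\xi/y_0+(\eta+t\xi h)\phi_\sigma,\qquad 0\le t\le1,$$
which also lies in $\Theta$ with exposure $y_0$. On this segment $y_0a(1-a)=v+O(\eta)$, for a function $v\ge c$ that is free of $\sigma$. Thus
$$\dot R\ge\xi h\Big\{\int v\phi_\sigma\psi_{\sigma,t}-\sum_j\sigma_j\mathrm E_\sigma\int v\phi_j\hat\psi-C\eta\varepsilon\Big\}.$$
The first term has average at least $c\eta$. Changing one sign gives chi-square divergence at most $(1+C\eta^2/k)^n-1\le Cn\eta^2/k$, so the second term obeys (3.6). The derivation of (3.7) now applies unchanged, and gives $b(\Pi)+C\varepsilon^2\ge c\eta h$.

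For the last assertion, note that $\varepsilon_n^2=o(n^{-(\alpha+\beta)/(2\alpha+d)})$ when $\beta<\alpha$. □

Ray and van der Vaart (2020) introduced priors that depend on the propensity score in order to weaken their sufficient smoothness conditions. In the range $\beta<\min(\alpha,d/2)$, Theorem 4.1 shows that some dependence of this kind is necessary if the posterior mean is to attain both rates.

## APPENDIX

### A.1. Proof of Lemma 1

Let $N$ be Poisson with intensity $n\lambda$, and write $D_xF=F(N+\delta_x)-F(N)$. For square integrable $F$ and bounded $f$, the Poincaré inequality and Mecke's formula give
$$\operatorname{Var}F\le n\int\lambda\,\mathrm E(D_xF)^2,\qquad \mathrm E\Big[F\int f\,(dN-n\lambda\,dx)\Big]=n\int f\lambda\,\mathrm ED_xF .\tag{A.1}$$
See Last and Penrose (2017), Theorems 18.7 and 4.1.

Put $\lambda_t=a_ty_t$, and let $P_t,\ell_t,\hat a_t,\hat\theta_t$ refer to $(a_t,y_t)$. By (2.1) and the risk bound, $\mathrm E_t\int(D_x\ell_t)^2<\infty$. So by (A.1) the truncations of $\ell_t$ have bounded variances. Fatou's lemma, applied to the difference of two independent copies, gives $\ell_t\in L^2(P_t)$.

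Fix $t$ and let $L_s=dP_s/dP_t$. The difference quotients of $L_s$ at $s=t$ are bounded by $C_1^{|N|+1}$, where $C_1$ depends on $n$ and the path. So $L_s$ is differentiable in $L^2(P_t)$, with derivative $\int(\dot\lambda_t/\lambda_t)(dN-n\lambda_t\,dx)$. Write
$$\mathrm E_s\ell_s-\mathrm E_t\ell_t=\mathrm E_t\{(L_s-1)\ell_t\}+\mathrm E_s(\ell_s-\ell_t).$$
By (A.1), the first term divided by $s-t$ tends to $n\int\dot\lambda_t\,\mathrm E_t\log\hat a_t$.

Since $\ell$ is convex in $y$, the difference $\ell_s-\ell_t$ lies between $-n\int(y_s-y_t)\hat a_t$ and $-n\int(y_s-y_t)\hat a_s$. After division by $s-t$, both bounds converge almost surely to $-n\int\dot y_t\hat a_t$. After multiplication by $L_s$, both are uniformly integrable under $P_t$. For the first bound this holds because $\hat\theta_t\in L^2(P_t)$ and $L_s\to1$ in $L^2(P_t)$. For the second it follows from
$$\mathrm E_t(L_s\hat\theta_s1_H)\le\{P_s(H)\,\mathrm E_s\hat\theta_s^2\}^{1/2}$$
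for every event $H$, together with the risk bound. Therefore
$$\frac1n\frac{d}{dt}\mathrm E_t\ell_t=\int\dot\lambda_t\,\mathrm E_t\log\hat a_t-\int\dot y_t\,\mathrm E_t\hat a_t .$$
Subtracting this from the derivative of $\int y_t(a_t\log a_t-a_t)$ gives (2.2). The risk bound shows that the derivative is bounded. □

### A.2. Proof of Theorem 3.2

Let $m=\lceil(n\varepsilon^2)^{1/d}\rceil$ and $\nu=n/k$. The assumption on $\varepsilon$ gives
$$m^{-2\alpha}\le1/\nu\le C\min(\varepsilon^2,m^{-\alpha}).\tag{A.2}$$
On a cube $I=I_j$, let $p(x)$ be the vector of monomials of degree at most $\lceil\max(\alpha,\beta)\rceil$, in coordinates that rescale $I$ to the unit cube. The prior takes $g=g_\vartheta=\exp(\vartheta\cdot p)$ on $I$, with $\vartheta$ uniform on the ball $|\vartheta|\le M$, independently for different cubes.

By Taylor's theorem we can choose $M$, depending only on $\Theta$, so that the following holds. For every $(a,y)\in\Theta$ there are vectors $\vartheta^*$ and $\zeta$ with $|\vartheta^*|\le M-2$, $|\zeta|\le C$ and
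$$|g_{\vartheta^*}-a|\le Cm^{-\alpha},\qquad |1-y\,\zeta\cdot p|\le Cm^{-\beta}\qquad\text{on }I.\tag{A.3}$$

The posterior density of $\vartheta$ on the ball is proportional to $e^{-\nu U}$, where
$$U(\vartheta)=k\int_Iyg_\vartheta-\nu^{-1}\vartheta\cdot\int_Ip\,dN .$$
The Hessian of $U$ has eigenvalues between $c$ and $C$ there. Put $\Delta=\vartheta-\vartheta^*$ and $W=\nabla U(\vartheta^*)$, and write $\langle\cdot\rangle$ for posterior means. By (A.2), (A.3) and the cumulant formula for Poisson integrals, $\mathrm E|W|^{2q}\le C_q\nu^{-q}$ for every integer $q\ge1$.

Apply the divergence theorem to the field $|\Delta|^{2q-2}\Delta\,e^{-\nu U}$, which points outward on the boundary of the ball. Since $\Delta\cdot\nabla U\ge c|\Delta|^2-|W||\Delta|$, we get
$$c\langle|\Delta|^{2q}\rangle\le|W|\langle|\Delta|^{2q-1}\rangle+C_q\nu^{-1}\langle|\Delta|^{2q-2}\rangle .$$
Hölder's inequality gives $\langle|\Delta|^{2q}\rangle\le C_q(|W|^2+1/\nu)^q$, and hence
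$$\mathrm E\langle|\Delta|^{2q}\rangle\le C_q\nu^{-q}.\tag{A.4}$$
Thus $\mathrm E(\hat a-a)^2\le C/\nu$ at every point. As $\hat a$ is bounded away from zero, $e(\Pi)\le C\varepsilon$. Independence of the cubes gives $\operatorname{Var}\hat\theta\le C/(k\nu)=C/n$.

It remains to bound the bias. Let $\chi$ be smooth, supported in $|\vartheta|<M$ and equal to one on $|\vartheta|\le M-1$. Integration by parts gives $\nu\langle\chi\nabla U\rangle=\langle\nabla\chi\rangle$, so that
$$|\langle\nabla U\rangle|\le C(1+|W|)\,\langle1\{|\Delta|\ge1\}\rangle .$$
By (A.4), the mean of the right side is $O(\nu^{-q})$ for every $q$. Taking $q$ large and using (A.2),
$$k\int_Ipy\,(\mathrm E\hat a-a)=\mathrm E\langle\nabla U\rangle=O(m^{-\alpha-\beta}).\tag{A.5}$$

Expanding $g_\vartheta$ about $\vartheta^*$, and using (A.2)–(A.4), gives
$$\mathrm E\hat a-a=a\,p\cdot\mathrm E\langle\Delta\rangle+O(m^{-\alpha})$$
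uniformly on $I$. The matrix $k\int_Ipp^{\mathsf T}ya$ is uniformly positive definite. So (A.5) implies $\mathrm E\langle\Delta\rangle=O(m^{-\alpha})$, and then $\mathrm E\hat a-a=O(m^{-\alpha})$. Finally, by (A.3) and (A.5),
$$k\int_I(\mathrm E\hat a-a)=\zeta\cdot k\int_Ipy\,(\mathrm E\hat a-a)+k\int_I(1-y\,\zeta\cdot p)(\mathrm E\hat a-a)=O(m^{-\alpha-\beta}).$$
Averaging over the cubes completes the proof. □
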